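\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\variance}{\mathrm{variance}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\bens}{\widehat{\beta}^{\mathrm{ens}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{preview}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

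\title{The Area Law of Implicitly Regularized Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average of least squares predictors, each fit to a random submatrix of the data, can match ridge regression fit to all of the data. We determine how little each member of an ensemble can be shown for this to remain possible. Members may run \emph{arbitrary algorithms} on the labels and on \emph{any $N$ linear measurements} of the $n\times p$ data matrix. For Gaussian features with well-conditioned covariance and $p$ proportional to $n$, members of bounded risk can reproduce a ridge predictor with $\df$ degrees of freedom if and only if the limit of $N/\df^2$ exceeds one. Ordinary least squares attains this threshold. The lower bound also holds for strongly convex M-estimators in place of ridge regression, and it survives data-dependent weighting of the members. Below the threshold, in the isotropic model, the best possible excess risk of $k$ members has order $k^{-\theta}$, where $\theta=\log(\df^2/np)/\log(N/np)<1$.
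\end{abstract}

\section{INTRODUCTION}

\emph{Bagging} \citep{breiman}, \emph{random subspaces} \citep{ho} and \emph{random patches} \citep{louppe} all average predictors that were trained separately on partial \emph{views} of one data set. The members never communicate, and none has to store the whole data matrix. The cost of such a method is described by two numbers: the number $k$ of members and the size $N$ of each view.

\citet{lejeune20} showed that small views need not cost any accuracy. In the isotropic Gaussian linear model, a large ensemble of ordinary least squares predictors, each fit to a random submatrix of suitable size, attains the risk of optimally tuned ridge regression. Many results on this \emph{implicit regularization} have followed. They cover example subsampling with general covariance \citep{du,patildu}, feature sketching \citep{lejeune24,patillejeune}, and heterogeneous feature subsets \citep{ruben23}. Exact risks are known for bagged convex M-estimators \citep{koriyama}, and \citet{ruben24} compare random feature ridge ensembles under a fixed parameter budget.

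Each of these works fixes a family of learners and a way of sampling, and then computes what the ensemble does. This leaves open what an ensemble \emph{could} do. The members might use estimators designed to be averaged, or see scattered entries instead of a submatrix, or receive sketches that mix the whole matrix and are tailored to the labels. Could one of these designs reach the same accuracy with smaller views?

We show that none can. Our main result, Theorem~\ref{thm:area}, has the following summary.

\begin{preview}[informal statement]
An ensemble whose members have bounded risk and each see $N$ linear measurements of the data matrix can reproduce a ridge predictor with $\df$ degrees of freedom if and only if $N>\df^2$. This condition is also necessary for reproducing any strongly convex M-estimator with a smooth loss.
\end{preview}

For a submatrix, $N$ is the number of rows times the number of columns, so we call this an \emph{area law}. The optimal ensemble of \citet{lejeune20} uses about $\df$ columns and works with slightly more than $\df$ rows. It therefore has the smallest possible views, including the leading constant.

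Lower bounds for linear sketches of matrices are known for tasks solved from a \emph{single} sketch \citep{clarkson,liwoodruff}. They do not apply here, because a constant number of views may jointly determine the whole matrix. The obstruction comes from averaging. A regularized predictor depends on long chains of entries $X_{i_1j_1}X_{i_1j_2}X_{i_2j_2}\cdots$, and chains through $d$ rows carry a share of its variance of order at least $(\df^2/np)^d$. We prove that any view retains at most a fraction $(N/np)^{d-1}$ of this component, up to a constant factor. A member must amplify what it retains in order to be correct on average, and the resulting variance is summable over $d$ only if $N>\df^2$.

This reasoning has roots in the decomposition of \citet{hoeffding} and in duality arguments for low-degree estimation \citep{schramm}. Our test functions are linear message passing iterates \citep{bayati} with exact correction terms. We correlate them with the predictor using the calculus of \citet{bellecshen}.

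\paragraph{Contributions}
\textbf{[C1]} We prove a finite-sample tradeoff between the bias of an ensemble and the risk of its members, valid for all learners and all linear views, and deduce the area law (Section~\ref{sec:risk}).
\textbf{[C2]} In the isotropic model, we find the optimal rate in $k$ at and below the threshold, and give learners that attain it (Theorem~\ref{thm:rates}).
\textbf{[C3]} We show that submatrices, up to a change of basis, are the most efficient views, and that data-dependent mixing does not lower the threshold (Section~\ref{sec:discussion}).

\section{ENSEMBLES WITH LIMITED VIEWS}
\label{sec:setup}

We observe $X\in\R^{n\times p}$ with independent $\mathcal N(0,\Sigma)$ rows, together with
\[
y=X\beta+\sigma z,
\]
where $z\sim\mathcal N(0,I_n)$ is independent of $X$. We write $|\cdot|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\ip{A}{B}=\tr(A^\top B)$.

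The ensemble aims to reproduce a \emph{target} that is fit to all of the data:
\begin{equation}\label{eq:target}
\bhat=\arg\min_{b\in\R^p}\ \sum_{i=1}^n\ell(y_i-x_i^\top b)+\frac{n\lambda}{2}|b|^2+\Omega(b).
\end{equation}
Here $\ell$ and $\Omega$ are finite, convex and nonnegative, both vanish at zero, and $\ell'$ is $1$-Lipschitz. Ridge regression is the case $\ell(r)=r^2/2$, $\Omega=0$. The elastic net and ridge-penalized Huber regression are other examples. The \emph{degrees of freedom} of the target \citep{efron} are
\[
\df=\sigma^{-1}\E\ip{z}{X\bhat}.
\]
For ridge regression, $\df=\E\tr[X(X^\top X+n\lambda I)^{-1}X^\top]$.

A \emph{member} draws a random seed $\xi$ independently of the data. It chooses matrices $F_1,\dots,F_N\in\R^{n\times p}$ as measurable functions of $(\xi,y)$, and outputs
\[
\bhat^{(1)}=f\bigl(\xi,\,y,\,\ip{F_1}{X},\dots,\ip{F_N}{X}\bigr)\in\R^p .
\]
The \emph{learner} $f$ is any measurable function. Repeating this with $k$ independent seeds gives the ensemble $\bens=k^{-1}\sum_{i=1}^k\bhat^{(i)}$.

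The relevant size of a view is not quite $N$. Let $V_1,V_2,\dots$ be an orthonormal basis of $\cV=\operatorname{span}\{F_r\Sigma^{1/2}:r\le N\}$, and define
\[
\Phi_\cV(B)=\sum_r V_rBV_r^\top,\qquad
w(\cV)=\sup_{\|B\|_F=1}\|\Phi_\cV(B)\|_F .
\]
We call $w(\cV)$ the \emph{width} of the view. The matrix $\sum_rV_r\otimes V_r$ of $\Phi_\cV$ is a rearrangement of the entries of the orthogonal projector $\Pi_\cV$ onto $\cV$. Since the operator norm is at most the Frobenius norm,
\begin{equation}\label{eq:width}
w(\cV)^2\le\dim\cV\le N,\qquad |w(\cV)-w(\cV')|\le\|\Pi_\cV-\Pi_{\cV'}\|_F .
\end{equation}

\section{ENSEMBLE RISK AND THE AREA LAW}
\label{sec:risk}

Let $\bar\beta=\E_\xi\bhat^{(1)}$ be the infinite ensemble, and put
\[
\bias=\E\|\bar\beta-\bhat\|_\Sigma^2,\qquad
\variance=\E\|\bhat^{(1)}-\bar\beta\|_\Sigma^2,\qquad
\risk=\E\|\bhat^{(1)}-\beta\|_\Sigma^2 .
\]
The bias is measured from the target, and the risk is that of one member. We take the risk to be finite throughout. Then
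\begin{equation}\label{eq:decomp}
\E\|\bens-\bhat\|_\Sigma^2=\bias+\variance/k .
\end{equation}

\begin{assumption}[proportional regime]\label{ass}
For a constant $K$, the numbers $p/n$, $\sigma$, $\lambda$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Moreover, $|\beta|\le K$ and $\df\ge n/K$.
\end{assumption}

For ridge regression the last condition follows from the others, after enlarging $K$. Unless stated otherwise, positive constants $c,C$ depend only on $K$. We write
\[
q=\frac{\df^2}{np}\ge K^{-3}.
\]
The main result rests on two lemmas. All proofs are in the Appendix.

\begin{lemma}[tradeoff]\label{lem:tradeoff}
Suppose that Assumption~\ref{ass} holds and that $w(\cV)^2\le a\,np$ almost surely, where $a\ge K^{-3}$. For $n\ge C$, every learner, every real $k>0$ and every integer $1\le D\le n^{1/5}$,
\begin{equation}\label{eq:tradeoff}
\bias+\frac{\risk}{k}\ \ge\ \frac{\sigma^2}{4}\sum_{d=1}^D\frac{q^d}{1+ka^{d-1}}-\frac{CD^3}{n}.
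\end{equation}
\end{lemma}

The lemma holds for each fixed $\beta$, so it even allows learners that know $\beta$, $\sigma$ and $\Sigma$.

For the other direction, let $s=\lfloor\df\rfloor$ and $t=\min\{n,\lfloor N/s\rfloor\}$. Draw a standard Gaussian matrix $S\in\R^{p\times s}$ and an independent, uniformly distributed $T\in\R^{n\times t}$ with orthonormal columns. The \emph{least squares member}
\begin{equation}\label{eq:ols}
\bhat^{(1)}=S(T^\top XS)^\dagger T^\top y
\end{equation}
uses $ts\le N$ measurements.

\begin{lemma}[least squares members]\label{lem:ols}
Suppose that Assumption~\ref{ass} holds, the target is ridge regression, and $N/\df^2\to\zeta\in(1,\infty)$. Then the member \eqref{eq:ols} has $\bias\to0$ and $\limsup\risk\le C\zeta/(\zeta-1)$.
\end{lemma}

The ridge equivalence behind this lemma is known \citep{derezinski,lejeune24,patillejeune}. We include a short proof of the form that we need. Lemma~\ref{lem:tradeoff} shows that this construction cannot be improved.

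\begin{theorem}[area law]\label{thm:area}
Suppose that Assumption~\ref{ass} holds and that $N/\df^2\to\zeta\in[0,\infty)$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\zeta\le1$, then every sequence of members with bounded risk has $\liminf\bias>0$.
\item[(b)] If $\zeta>1$, then every sequence of members with $\bias\to0$ has $\liminf\risk\ge c\,\zeta/(\zeta-1)$. When the target is ridge regression, the least squares member has $\bias\to0$ and attains this bound up to a constant factor.
\end{enumerate}
\end{theorem}

By \eqref{eq:decomp}, part (a) keeps the ensemble away from the target however large $k$ is. It also covers ensembles with different learners and dependent seeds. Indeed, a uniformly chosen member of such an ensemble is a member in our sense. Its risk is the average risk, and its bias is at most $\E\|\bens-\bhat\|_\Sigma^2$ by Jensen's inequality.

The variance of least squares diverges as the submatrix becomes square. Part (b) shows that every learner that reproduces the target has this divergence.

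We now turn to the \emph{isotropic model} of \citet{lejeune20}, in which $\Sigma=I_p$, $\beta\sim\mathcal N(0,I_p/p)$ is unknown, $\sigma>0$ is fixed, and $p/n\to\gamma\in(0,\infty)$. The target is ridge regression with $n\lambda=p\sigma^2$. This is the posterior mean, so the \emph{excess risk} of the ensemble is
\[
\mathcal E_k=\E|\bens-\beta|^2-\E|\bhat-\beta|^2=\E|\bens-\bhat|^2 .
\]
Let $\alpha_*\in(0,\min\{1,1/\gamma\})$ be the smaller root of $\gamma\alpha^2-(1+\gamma+\gamma\sigma^2)\alpha+1=0$. By \citet{dobriban} and \citet[Theorem 3.6 and Corollary 3.7]{lejeune20},
\begin{equation}\label{eq:ridge}
\E|\bhat-\beta|^2\ \longrightarrow\ \frac{(1-\alpha_*)^2+\sigma^2\alpha_*^2\gamma}{1-\alpha_*^2\gamma}=1-\alpha_* .
\end{equation}
The left side equals $\sigma^2\E\tr(X^\top X+p\sigma^2I)^{-1}=1-\df/p$. Hence $\df/p\to\alpha_*$ and $q\to q_*=\alpha_*^2\gamma<1$.

\begin{corollary}\label{cor}
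In the isotropic model, suppose that $N/p^2$ converges. There is a sequence of members, not depending on $k$, with $\lim_{k\to\infty}\limsup_{n\to\infty}\mathcal E_k=0$ if and only if $\lim N/p^2>\alpha_*^2$.
\end{corollary}

The ensemble of \citet{lejeune20} has this property with $\alpha_*p$ features and $\eta n$ examples, for any $\eta\in(\alpha_*\gamma,1]$. As $\eta$ decreases, its area approaches the threshold $\alpha_*^2p^2$.

Below the threshold, one can still make progress by adapting the learner to $k$ and letting its risk grow. The next theorem gives the optimal rate. A \emph{mask} is a matrix $M\in\{0,1\}^{n\times p}$. A member \emph{uses} $M$ if it permutes the rows and columns of $M$ uniformly at random and observes $X$ only where the result equals one.

\begin{theorem}[optimal rates]\label{thm:rates}
In the isotropic model, fix $a\in(0,1]$ and let
\[
r(k)=\begin{cases}
1/k&\text{if }a>q_*,\\
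(\log k)/k&\text{if }a=q_*,\\
k^{-\theta}&\text{if }a<q_*,\quad\text{where }\theta=\log q_*/\log a .
\end{cases}
\]
There are constants $c,C,k_0$, depending only on $(a,\gamma,\sigma)$, such that the following hold for each $k\ge k_0$.
\begin{enumerate}
\item[(a)] If $a\le q_*$, then all members with $w(\cV)^2\le(a+o(1))np$ satisfy $\liminf_n\mathcal E_k\ge c\,r(k)$. In particular, this holds whenever $N\le(a+o(1))np$.
\item[(b)] For any masks with $\|M\|_\op^2/np\to a$, there are members using $M$ with $\limsup_n\mathcal E_k\le C\,r(k)$.
\end{enumerate}
\end{theorem}

The mask of a $t\times s$ submatrix has $\|M\|_\op^2=ts$. So at and below the threshold, $r(k)$ is the optimal rate over all learners and all views with $N\sim a\,np$, and submatrices of any shape attain it.

\section{DISCUSSION}
\label{sec:discussion}

\subsection{The Shape of a View}

Our lower bounds depend on a view only through its width. The views that have the largest width for their size are those of the form $T^\top XS$.

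\begin{proposition}\label{prop:shape}
The squared Frobenius distance from $\Pi_\cV$ to the nearest Kronecker product of an $n\times n$ and a $p\times p$ matrix is $\dim\cV-w(\cV)^2$. It vanishes if and only if $\cV$ is the tensor product of a subspace of $\R^n$ and a subspace of $\R^p$. If $\Sigma=I_p$, the view given by a mask $M$ has width $\|M\|_\op$.
\end{proposition}

For example, suppose that each entry is kept independently with probability $\phi$, as in input dropout. A typical mask then has $\|M\|_\op\sim\phi\sqrt{np}$. By Theorem~\ref{thm:rates}, the rate $1/k$ requires $N>\df\sqrt{np}$ entries, in place of $\df^2$. For $\gamma=\sigma=1$, the threshold is $14.6\%$ of the entries for a submatrix and $38.2\%$ for scattered entries.

\subsection{Examples and Features Are Interchangeable}

In a least squares ensemble, the number of features sets the amount of regularization and the number of examples affects only the variance \citep{lejeune20}. Theorem~\ref{thm:rates} shows that this asymmetry is due to the learner. In the isotropic model, a $t\times s$ submatrix supports the rate $1/k$ exactly when $ts>\df^2$ in the limit. Members that see all features thus need just over $\df^2/p$ examples, and members that see all examples need just over $\df^2/n$ features. Both numbers are smaller than $\df$.

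\subsection{Data-Dependent Mixing}

\citet{lejeune20} ask what can be gained from unequal weights. Bounded weights cannot lower the threshold, even if they are chosen with access to all of the data.

\begin{proposition}\label{prop:mix}
Suppose that Assumption~\ref{ass} holds and that $\limsup N/\df^2\le1$. Consider $k\le n^{O(1)}$ members, and weights $\mu_i$ that are arbitrary functions of the data and the seeds. If $\E\bigl(\sum_i|\mu_i|\,\|\bhat^{(i)}\|_\Sigma\bigr)^2$ is bounded, then
\[
\liminf_{n\to\infty}\ \E\Bigl\|\sum_{i=1}^k\mu_i\bhat^{(i)}-\bhat\Bigr\|_\Sigma^2>0 .
\]
\end{proposition}

\section{FUTURE DIRECTIONS}

\subsection{Sparse Targets}

We have shown that $N>\df^2$ is necessary for every target \eqref{eq:target}, but sufficient only for ridge regression. A member that does not know the active set of a sparse target must spend measurements on inactive features. We expect a larger threshold in that case.

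\subsection{Beyond Averaging}

Our views may depend on $y$ but not on $X$, and our members are combined linearly. Some such restriction is needed, since iterative methods approximate ridge regression from a few adaptive matrix--vector products. We do not know whether the threshold persists for nonlinear rules such as the coordinatewise median, or how it changes with one extra round of communication.

\appendix

\section{USEFUL LEMMAS}

Let $G=X\Sigma^{-1/2}$, which is a standard Gaussian matrix. Choose a unit vector $v$ whose span contains $\Sigma^{1/2}\beta$, and put
\[
P=I_p-vv^\top,\qquad W=GP,\qquad \cU_0=\{BP:B\in\R^{n\times p}\}.
\]
Then $W$ is a standard Gaussian element of $\cU_0$. It is independent of $(Gv,z)$, and this pair determines $y$.

Let $\cU\subseteq\cU_0$ be a subspace with orthonormal basis $(U_r)$. Write $g_r=\ip{U_r}{W}$, and let $\partial_r$ be the derivative in the direction $U_r$. Define the \emph{witnesses} by $h_0^\cU=z$ and
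\begin{equation}\label{eq:witness}
h_m^\cU=\begin{cases}
\sum_r(g_r-\partial_r)\,U_r^\top h_{m-1}^\cU\in\R^p&\text{for odd }m,\\[2pt]
\sum_r(g_r-\partial_r)\,U_r h_{m-1}^\cU\in\R^n&\text{for even }m.
\end{cases}
\end{equation}
They do not depend on the choice of basis. The operator $g_r-\partial_r$ is the Gaussian adjoint of $\partial_r$, and it raises the Hermite degree by one. Given $z$, the coordinates of $h_m^\cU$ are therefore combinations of Hermite polynomials of total degree exactly $m$. In particular, witnesses with different indices are orthogonal. We write $h_m=h_m^{\cU_0}$.

The first lemma says that a view retains little of a witness. The second says that the target is correlated with it. Both are proved in Section~\ref{sec:lemmaproofs}.

\begin{lemma}\label{lem:view}
For each fixed $\cU\subseteq\cU_0$ and $m\ge1$, we have $\E[h_m\mid z,\Pi_\cU W]=h_m^\cU$ and
\[
\E\bigl[|h_m^\cU|^2\bigm|z\bigr]\le|z|^2\sqrt{p\,n_m}\,\bigl(w(\cU)+m\sqrt{n+p}\bigr)^{m-1},
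\]
where $n_m=p$ for odd $m$ and $n_m=n$ for even $m$.
\end{lemma}

Since $w(\cU_0)\le\sqrt{np}$, it follows that for $n\ge C$ and $1\le d\le n^{1/5}$,
\begin{equation}\label{eq:hnorm}
\E|h_{2d-1}|^2\le2(np)^d,\qquad \E|h_{2d-2}|^2\le Cn(np)^{d-1}.
\end{equation}

\begin{lemma}\label{lem:corr}
Let $u=\Sigma^{1/2}(\bhat-\beta)$ and $\chi_d=(np)^{-d/2}\,\E\ip{u}{h_{2d-1}}$. Under Assumption~\ref{ass}, we have $q\le1$, and for $n\ge C$ and $1\le d\le n^{1/5}$,
\[
\bigl|\chi_d-(-1)^{d-1}\sigma q^{d/2}\bigr|\le Cd/\sqrt n .
\]
\end{lemma}

\section{PROOF OF LEMMA~\ref{lem:tradeoff} (TRADEOFF)}
\label{sec:tradeoffproof}

Condition on $\cF=(\xi,z,Gv)$. This fixes $y$ and $\cV$ and leaves the law of $W$ unchanged. Let $\cU=\{VP:V\in\cV\}$. Since
\[
\ip{V}{G}=\ip{VP}{W}+\ip{Vv}{Gv},
\]
the member's error $u_1=\Sigma^{1/2}(\bhat^{(1)}-\beta)$ is a function of $\cF$ and $\Pi_\cU W$.

Let $\mathcal K=\{bv^\top:b\in\R^n\}$. Both $\cU$ and $\cV$ have codimension at most $n$ in $\cU+\mathcal K=\cV+\mathcal K$. Hence $\|\Pi_\cU-\Pi_\cV\|_F\le2\sqrt n$, and \eqref{eq:width} gives $w(\cU)\le\sqrt{anp}+2\sqrt n$.

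For real numbers $c_1,\dots,c_D$, define
\[
H=\sum_{d=1}^Dc_d\,\frac{h_{2d-1}}{(np)^{d/2}},\qquad
H^\cU=\sum_{d=1}^Dc_d\,\frac{h_{2d-1}^\cU}{(np)^{d/2}} .
\]
We have $(1+CD/\sqrt n)^{2D}\le2$ for large $n$. Orthogonality and Lemma~\ref{lem:view}, applied given $\cF$, therefore yield
\begin{equation}\label{eq:Hnorm}
\E|H|^2\le2\sum_dc_d^2,\qquad
\E\bigl[|H^\cU|^2\bigm|\cF\bigr]\le\frac{2|z|^2}{n}\sum_dc_d^2a^{d-1}.
\end{equation}

Put $\bar u=\E_\xi u_1$. Since $H$ does not depend on the seed, Lemma~\ref{lem:view} also gives
\[
\E\ip{\bar u}{H}=\E\ip{u_1}{H}=\E\ip{u_1}{H^\cU}.
\]
Two applications of the Cauchy--Schwarz inequality now show that
\begin{align}
\sum_dc_d\chi_d&=\E\ip{u-\bar u}{H}+\E\ip{u_1}{H^\cU}\nonumber\\
&\le\Bigl(2\,\bias\sum_dc_d^2\Bigr)^{1/2}+\Bigl(2\,\risk\sum_dc_d^2a^{d-1}\Bigr)^{1/2}\label{eq:dual}\\
&\le\Bigl(2\Bigl(\bias+\frac{\risk}{k}\Bigr)\sum_dc_d^2(1+ka^{d-1})\Bigr)^{1/2}.\nonumber
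\end{align}
The choice $c_d=\chi_d/(1+ka^{d-1})$ gives
\[
\bias+\frac{\risk}{k}\ge\frac12\sum_{d=1}^D\frac{\chi_d^2}{1+ka^{d-1}} .
\]
By Lemma~\ref{lem:corr}, $\chi_d^2\ge\sigma^2q^d/2-Cd^2/n$, and \eqref{eq:tradeoff} follows. \qed

\section{PROOF OF LEMMA~\ref{lem:ols} (LEAST SQUARES MEMBERS)}

Let $\rho=\min\{n,p\}$, and let $\delta_1\ge\dots\ge\delta_\rho>0$ be the singular values of $X$. Jensen's inequality and $\E\sum_i\delta_i^2\le Knp$ give $\df\le(1-c)\rho$. Thus $\limsup s/t\le\max\{1/\zeta,1-c\}$.

\paragraph{Risk.}
Given $S$ and $T$, the pair $(T^\top X,T^\top y)$ consists of $t$ independent samples from the model. Let $\beta_S$ be the $\Sigma$-orthogonal projection of $\beta$ onto the range of $S$. The residual of $\beta_S$ is Gaussian and independent of the sketched features, with variance $\sigma_S^2=\sigma^2+\|\beta-\beta_S\|_\Sigma^2\le C$.

By the classical distribution theory of least squares, $\|\bhat^{(1)}-\beta_S\|_\Sigma^2/\sigma_S^2$ is a ratio of independent chi-squared variables with $s$ and $t-s+1$ degrees of freedom. Hence $\risk\le C+Cs/(t-s-1)$, which is the claimed bound. The fourth moment of $\|\bhat^{(1)}\|_\Sigma$ is also bounded in $n$. The same is then true of $\|\bar\beta-\bhat\|_\Sigma$, so it remains to show that $|\bar\beta-\bhat|\to0$ in probability.

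\paragraph{Averaging over $T$.}
Let $O$ be the reflection of $\R^n$ that fixes the range of $XS$ and negates its orthogonal complement. Replacing $T$ by $OT$ preserves its law and negates $\bhat^{(1)}-S(XS)^\dagger y$. Therefore $\E_T\bhat^{(1)}=S(XS)^\dagger y$.

\paragraph{Averaging over $S$.}
Write $X=L\diag(\delta_i)R^\top$, where $L$ and $R$ have $\rho$ orthonormal columns. The rows $b_i^\top$ of $R^\top S$ are independent $\mathcal N(0,I_s)$ vectors. Put
\[
A=\sum_i\delta_i^2b_ib_i^\top,\qquad A_i=A-\delta_i^2b_ib_i^\top,\qquad
\kappa_i=b_i^\top A_i^{-1}b_i,\qquad \pi_i=\frac{\delta_i^2\kappa_i}{1+\delta_i^2\kappa_i}.
\]
By the Sherman--Morrison formula, $\pi_i=\delta_i^2b_i^\top A^{-1}b_i$, so $\sum_i\pi_i=s$. The law of $S$ is unchanged by negating any one $b_i$, or by negating the component of $S$ in the null space of $X$. These symmetries give
\begin{equation}\label{eq:diagonal}
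\bar\beta-\bhat=R\diag\Bigl(\frac{\E_S\pi_i}{\delta_i}-\frac{\delta_i}{\delta_i^2+n\lambda}\Bigr)L^\top y .
\end{equation}

With probability tending to one, $X$ satisfies
\[
\delta_1^2\le Cn,\qquad \delta_{\lceil(1+c)s\rceil}^2\ge cn,\qquad
\Bigl|\sum_i\frac{\delta_i^2}{\delta_i^2+n\lambda}-s\Bigr|\le n^{3/4}.
\]
The first two bounds follow from interlacing and the usual bounds on extreme singular values of Gaussian matrices. The third follows from the Efron--Stein inequality, since replacing one row changes the sum by at most $2$.

Fix such an $X$. With probability $1-o(1)$ over $S$, we have $cn^2I\preceq A_i\preceq A\preceq Cn^2I$ for all $i$. Then $\kappa=\tr A^{-1}$ has order $1/n$, and $|\tr A_i^{-1}-\kappa|\le C/n^2$. Concentration of Gaussian quadratic forms and a union bound give $\max_i|\kappa_i/\kappa-1|=o(1)$, again with probability $1-o(1)$. On this event,
\[
\sum_i\frac{\delta_i^2\kappa}{1+\delta_i^2\kappa}=s+o(n).
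\]
The derivative of the left side with respect to $\log\kappa$ is at least $cn$ when $\kappa$ has order $1/n$. Hence $\kappa=(1+o(1))/(n\lambda)$, and uniformly in $i$,
\[
\frac{\pi_i}{\delta_i}=\frac{\delta_i}{\delta_i^2+n\lambda}+o(n^{-1/2}).
\]
Off this event we use $\pi_i/\delta_i\le\sqrt{\kappa_i}$. The mean of an inverse Wishart matrix gives $\E_S\kappa_i\le C/n$, so the contribution to $\E_S\pi_i/\delta_i$ is $o(n^{-1/2})$. By \eqref{eq:diagonal}, $|\bar\beta-\bhat|\le o(n^{-1/2})|y|$, which tends to zero in probability. \qed

\section{PROOFS OF THEOREM~\ref{thm:area} AND COROLLARY~\ref{cor}}

Consider a subsequence along which $\bias\to0$, $\risk\to R_0<\infty$ and $q\to q_0\ge K^{-3}$. By \eqref{eq:width}, Lemma~\ref{lem:tradeoff} applies with $a=\max\{N,\df^2\}/np$. This converges to $\zeta_+q_0$, where $\zeta_+=\max\{\zeta,1\}$. Multiply \eqref{eq:tradeoff} by $k$ and let $n$, $k$ and $D$ tend to infinity, in this order. We obtain
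\[
R_0\ge\frac{\sigma^2q_0}{4}\sum_{d\ge0}\zeta_+^{-d}.
\]
For $\zeta\le1$ the series diverges, so no such subsequence exists. This proves (a). For $\zeta>1$ the series equals $\zeta/(\zeta-1)$. Together with Lemma~\ref{lem:ols}, this proves (b).

In the isotropic model, $\df$ does not depend on $\beta$. We may apply Lemma~\ref{lem:tradeoff} given $\beta$ and integrate over the event $|\beta|\le2$, whose probability tends to one. So \eqref{eq:tradeoff} holds in this model, up to $o(1)$, for fixed $k$ and $D$.

If $\lim_k\limsup_n\mathcal E_k=0$, then \eqref{eq:decomp} shows that $\bias\to0$ and that the variance, hence the risk, is eventually bounded. The argument above then forces $\lim N/p^2>\alpha_*^2$.

The converse follows from Lemma~\ref{lem:ols}. That lemma applies to every bounded sequence of signals, so it holds uniformly over $|\beta|\le1$. The bias and risk of \eqref{eq:ols} are each a nonnegative quadratic form in $\beta$ plus a constant, so the bounds extend to the Gaussian prior. \qed

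\section{PROOF OF THEOREM~\ref{thm:rates}}

\subsection{Lower Bound}

Since $\E|\bhat-\beta|^2\le1$, we have $\risk\le\variance+2\,\bias+2$. By \eqref{eq:decomp}, this gives $\bias+\risk/k\le3\mathcal E_k+2/k$. Letting $n\to\infty$ and then $D\to\infty$ in the integrated form of \eqref{eq:tradeoff}, we find that
\[
3\liminf_n\mathcal E_k+\frac2k\ \ge\ \frac{\sigma^2}{4}\sum_{d\ge1}\frac{q_*^d}{1+ka^{d-1}} .
\]
If $a<q_*$, the term with $d=1+\lceil\log k/\log(1/a)\rceil$ is at least $q_*^2k^{-\theta}/2$. If $a=q_*$, at least $\log k/\log(1/q_*)$ terms have $ka^{d-1}\ge1$, and each of them is at least $q_*/(2k)$. In both cases $2/k=o(r(k))$, which proves (a).

\subsection{Upper Bound}

We use sums over paths, similar to the unbiased polynomial statistics of \citet{kong}. Throughout, $D$ is fixed as $n\to\infty$.

A \emph{path of order $d$} is a sequence $\pi=(j_1,i_1,\dots,j_d,i_d)$ of distinct columns $j_r$ and distinct rows $i_r$. There are $(1+o(1))(np)^d$ such paths. For bounded weights $\omega$ on these paths, put
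\[
X_\pi=X_{i_1j_1}X_{i_1j_2}X_{i_2j_2}\cdots X_{i_dj_d},\qquad
Y_d(\omega)=n^{-d}\sum_\pi\omega(\pi)X_\pi\,y_{i_d}\,e_{j_1},
\]
where $e_j$ is a coordinate vector. Let $\overline{\omega^2}$ be the average of $\omega^2$ over paths.

Substitute $y_{i_d}=\sigma z_{i_d}+\sum_lX_{i_dl}\beta_l$. In the term $l=j_d$, write $X_{i_dj_d}^2=1+(X_{i_dj_d}^2-1)$. This splits $Y_d(\omega)$ into four parts.
\begin{enumerate}
\item The noise terms are orthogonal monomials. Their sum has second moment $\sigma^2\gamma^d\,\overline{\omega^2}+o(1)$.
\item The terms with $l$ off the path are also orthogonal monomials. Their sum has second moment $\gamma^d\,\overline{\omega^2}+o(1)$.
\item The terms with $X_{i_dj_d}^2$ replaced by $1$ are orthogonal after summing over $i_d$. By the Cauchy--Schwarz inequality in $i_d$, their sum has second moment at most $\gamma^{d-1}\,\overline{\omega^2}+o(1)$.
\item There remain $O((np)^d)$ terms, each with second moment $O(n^{-2d}/p)$. Two of them are orthogonal unless they use the same rows and columns. Their sum has second moment $O(1/p)$.
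\end{enumerate}
The first three parts are mutually orthogonal, so
\begin{equation}\label{eq:pathnorm}
\E|Y_d(\omega)|^2\le C\gamma^d\,\overline{\omega^2}+o(1),
\end{equation}
with $C$ independent of $d$. Moreover, $Y_d(\omega)$ contains only the Hermite degrees $2d-2$, $2d-1$ and $2d$ in $X$. Sums whose orders differ by at least two are therefore orthogonal.

For $\omega\equiv1$, call the first part $\sigma Z_d$ and the second part $Q_d$, and set $Q_0=\beta$. The third part is then $(1-(d-1)/n)Q_{d-1}$, so
\[
Y_d(1)=Q_{d-1}+Q_d+\sigma Z_d+o_{L^2}(1).
\]
All of the $Q_d$ and $Z_d$ are mutually orthogonal, and $\E|Q_d|^2$ and $\E|Z_d|^2$ tend to $\gamma^d$. Define $\bar\beta=-\sum_{d=1}^D(-\alpha_*)^dY_d(1)$. Then
\[
\beta-\bar\beta=(1-\alpha_*)\sum_{d=0}^{D-1}(-\alpha_*)^dQ_d+(-\alpha_*)^DQ_D+\sigma\sum_{d=1}^D(-\alpha_*)^dZ_d+o_{L^2}(1).
\]
Summing the geometric series gives
\begin{equation}\label{eq:pathbias}
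\lim_n\E|\beta-\bar\beta|^2\le\frac{(1-\alpha_*)^2+\sigma^2q_*}{1-q_*}+q_*^D .
\end{equation}
By \eqref{eq:ridge}, the first term on the right is the limiting ridge risk.

We now build a member with mean $\bar\beta$. Let $\phi_d$ be the fraction of paths of order $d$ whose entries all lie in $M$. Let $\mu=\|M\|_\op$, with nonnegative unit singular vectors $b\in\R^n$ and $b'\in\R^p$. The equations $Mb'=\mu b$ and $M^\top b=\mu b'$ give $\mu b\le\sqrt p\,\mathbf 1$ and $\mu b'\le\sqrt n\,\mathbf 1$ entrywise. Thus the number of sequences in $M$, with repeated indices allowed, is
\[
\mathbf 1^\top M(M^\top M)^{d-1}\mathbf 1\ge\mu^{2d+1}/\sqrt{np}.
\]
Only $o((np)^d)$ sequences repeat an index, so $\phi_d\ge a^{d+1/2}-o(1)$.

Set $\omega_d(\pi)=1/\phi_d$ if $\pi$ lies in the permuted mask, and $\omega_d(\pi)=0$ otherwise. The member
\[
\bhat^{(1)}=-\sum_{d=1}^D(-\alpha_*)^dY_d(\omega_d)
\]
uses only entries that it observes. Each path lies in the permuted mask with probability $\phi_d$, so $\E_\xi\bhat^{(1)}=\bar\beta$. Since $\overline{\omega_d^2}=1/\phi_d$, applying \eqref{eq:pathnorm} to the even and odd orders separately gives
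\[
\variance\le\E|\bhat^{(1)}|^2\le C\sum_{d=1}^D(q_*/a)^d+o(1).
\]
With \eqref{eq:pathbias}, we conclude that
\[
\limsup_n\mathcal E_k\le q_*^D+\frac Ck\sum_{d=1}^D(q_*/a)^d .
\]
The choice $D=\lceil\log k/\log(1/\min\{a,q_*\})\rceil$ proves (b) in all three cases. \qed

\section{PROOFS OF DISCUSSION RESULTS}

\subsection{Proof of Proposition~\ref{prop:shape} (Shape)}

The rearrangement that takes $\Pi_\cV$ to $\Phi_\cV$ takes Kronecker products to matrices of rank at most one \citep{vanloan}. The first claim is then the Eckart--Young theorem.

Suppose that $\Pi_\cV=A\otimes B\ne0$. Partial traces show that $A$ and $B$ may be taken positive semidefinite. Every product of an eigenvalue of $A$ and one of $B$ is $0$ or $1$, so after rescaling both are projectors. The converse is immediate.

For a mask, $\Phi_\cV(B)$ is the diagonal matrix with entries $\sum_jM_{ij}B_{jj}$. This map has norm $\|M\|_\op$. \qed

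\subsection{Proof of Proposition~\ref{prop:mix} (Mixing)}

Fix $D$ and bounded coefficients $c_d$, and use the notation of Section~\ref{sec:tradeoffproof}, with all seeds included in $\cF$. Take $a=\max\{N,\df^2\}/np$, so that $a/q\to1$. Constants may now depend on $D$ and on the bound for the $c_d$.

Let $\widehat W=W/\sqrt n$. By induction on $m$, the vector $n^{-m/2}h_m$ is a sum of boundedly many terms, each of which is an alternating product of $\widehat W^\top$ and $\widehat W$ applied to $z$, times a polynomial in the traces $n^{-1}\tr(\widehat W\widehat W^\top)^j$. These polynomials have bounded degrees and coefficients. Indeed, the multiplication in \eqref{eq:witness} lengthens the product. A derivative acting on the product gives a shorter product, times a normalized trace or $1/n$. A derivative acting on a trace gives another product, times $O(n^{-2})$.

It follows that the Jacobian of $H$ with respect to $W$ has operator norm at most
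\[
C(1+\|\widehat W\|_\op)^C\,|z|/n .
\]
This is $O(n^{-1/2})$ in $L^r$ for each fixed $r$. By Jensen's inequality, the same $L^r$ bound holds for the Jacobian of $H^{\cU_i}$, where $\cU_i$ belongs to the $i$-th member.

Let $b_i$ be the unit vector along $\Sigma^{1/2}\bhat^{(i)}$, or zero if $\bhat^{(i)}=0$. Then
\[
|\ip{b_i}{H}|\le|H^{\cU_i}|+|\ip{b_i}{H-H^{\cU_i}}|.
\]
We use the Gaussian inequality $\|\varphi-\E\varphi\|_{L^r}\le C\sqrt r\,\|\nabla\varphi\|_{L^r}$ \citep{pisier}. Applied given $\cF$, it shows that the first term is within $O(n^{-1/2})$ of its conditional mean in $L^r$. Applied given $(\cF,\Pi_{\cU_i}W)$, it shows that the second term is $O(n^{-1/2})$ in $L^r$.

Choose $r\ge2$ with $k^{1/r}=o(\sqrt n)$. By \eqref{eq:Hnorm},
\[
\bigl\|\max_i|\ip{b_i}{H}|\bigr\|_{L^2}\le\Bigl(2\sum_dc_d^2a^{d-1}\Bigr)^{1/2}+o(1).
\]
Also $\E H=0$, so $\sum_dc_d\chi_d=\E\ip{\Sigma^{1/2}\bhat}{H}$. Hence \eqref{eq:dual} holds up to $o(1)$, with $\bias$ replaced by $\E\|\sum_i\mu_i\bhat^{(i)}-\bhat\|_\Sigma^2$ and $\risk$ replaced by a bound $R_0$ on $\E(\sum_i|\mu_i|\,\|\bhat^{(i)}\|_\Sigma)^2$.

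Suppose that the former tends to zero along a subsequence. Taking $c_d=(-1)^{d-1}q^{-d/2}$ and using Lemma~\ref{lem:corr}, we get $\sigma D\le(2R_0K^3D)^{1/2}$. This is false for large $D$. \qed

\section{PROOFS OF LEMMAS~\ref{lem:view} AND~\ref{lem:corr}}
\label{sec:lemmaproofs}

\subsection{Proof of Lemma~\ref{lem:view}}

We condition on $z$ throughout. Extend an orthonormal basis of $\cU$ to one of $\cU_0$. Conditional expectation given $\Pi_\cU W$ commutes with $g_r-\partial_r$ when $U_r\in\cU$. It annihilates the range of $g_r-\partial_r$ when $U_r\perp\cU$. The first claim follows by induction on $m$.

For the second claim, let $\Gamma_m=\E[h_m^\cU(h_m^\cU)^\top]$. For polynomials $\varphi$ and $\varphi'$, integration by parts gives
\[
\E\bigl[(g_r-\partial_r)\varphi\cdot(g_{r'}-\partial_{r'})\varphi'\bigr]
=\mathbf 1\{r=r'\}\,\E[\varphi\varphi']+\E[\partial_{r'}\varphi\,\partial_r\varphi'].
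\]
Let $m$ be even, and write $h=h_{m-1}^\cU$ and $\nabla_{ij}=\sum_r(U_r)_{ij}\partial_r$, where the sum runs over the basis of $\cU$. The identity shows that
\[
\Gamma_m=\Phi_\cU(\Gamma_{m-1})+\Delta,\qquad
\Delta_{ii'}=\sum_{j,j'}\E\bigl[\nabla_{ij}h_{j'}\cdot\nabla_{i'j'}h_j\bigr],
\]
where $h_j$ now denotes the $j$-th coordinate of $h$. The matrix $\Delta$ is a crossing term of the kind studied by \citet{bbvh}, and here it has a direct bound. It is the expected product of two matrices, each with squared Frobenius norm $\sum_r|\partial_rh|^2$. Since $h$ has Hermite degree $m-1$,
\[
\|\Delta\|_F\le\E\sum_r|\partial_rh|^2=(m-1)\tr\Gamma_{m-1}\le m\sqrt{n+p}\,\|\Gamma_{m-1}\|_F .
\]
Therefore
\[
\|\Gamma_m\|_F\le\bigl(w(\cU)+m\sqrt{n+p}\bigr)\|\Gamma_{m-1}\|_F .
\]
For odd $m$ the same argument applies with the adjoint of $\Phi_\cU$, which has the same norm.

To start the recursion, note that $b^\top\Gamma_1b=\|\Pi_\cU(zb^\top)\|_F^2\le|z|^2|b|^2$ for all $b\in\R^p$. Thus $\|\Gamma_1\|_F\le|z|^2\sqrt p$. The claim follows from $\tr\Gamma_m\le\sqrt{n_m}\,\|\Gamma_m\|_F$. \qed

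\subsection{Proof of Lemma~\ref{lem:corr}}

\paragraph{Reduction to smooth objectives.}
For fixed $n$, convolve $\ell$ and $\Omega$ with a smooth symmetric probability density of small compact support. The resulting functions are smooth, convex and nonnegative, and $0\le\ell''\le1$. If the support is small enough, the objective \eqref{eq:target} at zero is at most $|y|^2/2+1$.

Let $\psi=\ell'(\sigma z-Gu)\in\R^n$, with $\ell'$ applied entrywise. Comparing the objective at $\bhat$ and at zero, and using $(\ell')^2\le2\ell$, we obtain
\begin{equation}\label{eq:apriori}
|u|+|\psi|/\sqrt n\le C(1+|y|/\sqrt n).
\end{equation}
The right side has bounded moments of all orders, and it is at most a constant outside an event of probability $e^{-cn}$.

As the support shrinks, the minimizers converge pointwise by strong convexity, and in $L^2$ by \eqref{eq:apriori}. Hence $\df$ and $\chi_d$ converge. It suffices to treat smooth objectives, with constants that depend only on $K$.

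\paragraph{Derivatives.}
The formulas in this step and the next are those of \citet{bellecshen}. We derive them in the form that we need. Let $\Lambda=\diag(\ell''(\sigma z-Gu))$, and put
\begin{gather*}
A=\bigl(G^\top\Lambda G+\Sigma^{-1/2}(n\lambda I+\nabla^2\Omega(\bhat))\Sigma^{-1/2}\bigr)^{-1},\\
B=AG^\top\Lambda,\qquad J=\Lambda-\Lambda GAG^\top\Lambda .
\end{gather*}
Then $BB^\top\preceq A\preceq(C/n)I$ and $0\preceq J\preceq I$. Differentiating the optimality condition of \eqref{eq:target} in a direction $(\dot G,\dot z)$ gives
\begin{equation}\label{eq:deriv}
\dot u=A\dot G^\top\psi+B(\sigma\dot z-\dot Gu),\qquad
\dot\psi=J(\sigma\dot z-\dot Gu)-B^\top\dot G^\top\psi .
\end{equation}
By Stein's identity, $\df=\E\tr(GB)$. The eigenvalues of $GB$ lie in $[0,1]$ and its rank is at most $\min\{n,p\}$, so $q\le1$.

\paragraph{Concentration of the traces.}
Let $\nu=\E\tr J$. We have $\E\ip{z}{\psi}=\sigma\nu$ and $\E\ip{z}{Gu}=\sigma\,\df$. By \eqref{eq:apriori} and \eqref{eq:deriv}, the gradients of both inner products with respect to $(G,z)$ are $O(\sqrt n)$ in $L^2$. The Gaussian Poincar\'e inequality gives
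\begin{equation}\label{eq:poincare}
\ip{z}{\psi}=\sigma\nu+O_{L^2}(\sqrt n),\qquad \ip{z}{Gu}=\sigma\,\df+O_{L^2}(\sqrt n).
\end{equation}

Next we use the second-order Stein inequality \citep{belleczhang}. For a standard Gaussian vector $g$ and a smooth vector field $\varphi$, it states that
\[
\E(\ip{g}{\varphi}-\operatorname{div}\varphi)^2\le\E|\varphi|^2+\E\|\nabla\varphi\|_F^2 .
\]
Apply it to $\psi$ as a function of $z$, and to $zu^\top$ as a function of $G$. The squared Frobenius norms of the two Jacobians are at most $\sigma^2n$ and $2|z|^2(\|A\|_F^2|\psi|^2+\|B\|_F^2|u|^2)$. Both have mean $O(n)$, so
\begin{equation}\label{eq:stein}
\ip{z}{\psi}=\sigma\tr J+O_{L^2}(\sqrt n),\qquad
\ip{z}{Gu}=\ip{z}{\psi}\tr A-u^\top Bz+O_{L^2}(\sqrt n).
\end{equation}

We have $\tr A\le C$ and $u^\top Bz=O_{L^2}(1)$. Thus \eqref{eq:poincare} and \eqref{eq:stein} imply $\nu\tr A=\df+O_{L^2}(\sqrt n)$. Since $\df\ge n/K$, this forces $\nu\ge cn$ for large $n$. With $\tau=\df/\nu\le C$, we conclude that
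\begin{equation}\label{eq:traces}
\tr J=\nu+O_{L^2}(\sqrt n),\qquad \tr A=\tau+O_{L^2}(n^{-1/2}).
\end{equation}
As $\tr J\le n$ and $\tr A\le C$ always hold, these error terms keep their order when multiplied by the right side of \eqref{eq:apriori}.

\paragraph{The recursion.}
In \eqref{eq:witness}, use the basis $e_if_j^\top$ of $\cU_0$, where $(f_j)$ is an orthonormal basis of $v^\perp$. Integrate by parts in $W$, insert \eqref{eq:deriv}, and note that $Ph_{2d-1}=h_{2d-1}$. This gives the exact identities
\begin{align*}
\E\ip{u}{h_{2d-1}}&=\E\bigl[\tr(AP)\ip{\psi}{h_{2d-2}}-u^\top PBh_{2d-2}\bigr],\\
\E\ip{\psi}{h_{2d}}&=-\E\bigl[\tr(J)\ip{u}{h_{2d-1}}+\psi^\top B^\top h_{2d-1}\bigr].
\end{align*}
We have $|\tr(AP)-\tr A|\le C/n$ and $\|B\|_\op\le C/\sqrt n$. By \eqref{eq:traces} and the Cauchy--Schwarz inequality,
\begin{align*}
\E\ip{u}{h_{2d-1}}&=\tau\,\E\ip{\psi}{h_{2d-2}}+O\bigl(\|h_{2d-2}\|_{L^2}\bigr),\\
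\E\ip{\psi}{h_{2d}}&=-\nu\,\E\ip{u}{h_{2d-1}}+O\bigl(\sqrt n\,\|h_{2d-1}\|_{L^2}\bigr),
\end{align*}
with constants independent of $d$. Finally, $\E\ip{\psi}{h_0}=\sigma\nu$ and $\tau\nu=\df=\sqrt{q\,np}$. With \eqref{eq:hnorm}, we obtain
\[
\chi_1=\sigma\sqrt q+O(n^{-1/2}),\qquad \chi_{d+1}=-\sqrt q\,\chi_d+O(n^{-1/2}).
\]
Since $q\le1$, the errors accumulate at most linearly in $d$. \qed

\end{document}
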